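\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\bn}[1]{\|#1\|_{\mathcal B}}

\begin{document}

\title{Worst-Case Complexity of Iterative Reweighting for the Generalized Elastic Net: Even Loss Exponents Are Exceptional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized elastic net combines an $\ell_r$-norm loss with a ridge term and an $\ell_q$ penalty, where $0<q<1$. The accumulation points of the iterative reweighted $\ell_1$ framework for this model are known to be stationary when its approximation parameter is below a threshold. In this paper, we ask how many reweighting steps can precede a relative step of size at most $\eta$. We fix the number $p\ge2$ of predictors, the positive tuning parameters and a bound on the column norms. We work below the threshold, solve the subproblems exactly, and allow any number of observations. If $r$ is an even integer, then $O(\eta^{-1})$ steps suffice. For every other finite $r\ge1$, provided that the column bound is large enough, the worst case is $\eta^{-\min\{2,\,1+(p-1)/r\}+o(1)}$, and it is $\Theta(\eta^{-2})$ when $p>r+1$. The case $r=\infty$ behaves like $r=1$. In particular, with three predictors the $\ell_1$- and $\ell_\infty$-norm losses can require order $\eta^{-2}$ steps, while the square-root loss never requires more than order $\eta^{-1}$. The lower bounds are attained by finite regression data sets whose iterates stay in a fixed cube.
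\end{abstract}

\noindent\textbf{Keywords:} Sparse linear regression, Generalized elastic net, Iterative reweighted framework, Worst-case complexity, Near-critical values

\section{Introduction}

Consider a linear regression problem with $n$ observations and $p$ predictors. Let $y\in\R^n$ be the response and let $X=[X_1,\ldots,X_p]\in\R^{n\times p}$ be the design matrix. The Lasso \cite{lasso} selects variables through an $\ell_1$ penalty, and the elastic net \cite{net} adds a ridge term to cope with correlated predictors. To promote sparsity further and to allow for several types of noise, Ding, Yao, Li and Xiao \cite{ding} proposed the generalized elastic net
\begin{equation}\label{model}
\min_{\beta\in\R^p}\Big\{F(\beta):=\|X\beta-y\|_r+\lambda_2\|\beta\|_2^2+\lambda_1\|\beta\|_q^q\Big\},
\end{equation}
where $0<q<1$ and $1\le r\le\infty$. They recommend $r=1$ for heavy-tailed noise, $r=2$ for Gaussian noise and $r=\infty$ for uniform noise.

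A standard way to treat the nonconvex term is reweighted $\ell_1$ minimization \cite{cwb}. With the $\epsilon$-approximation of Lu \cite{lu}, the framework of \cite{ding} reads
\begin{equation}\label{iter}
\beta^{k+1}:=\arg\min_\beta\Big\{\|X\beta-y\|_r+\lambda_2\|\beta\|_2^2+q\lambda_1\sum_{i=1}^pw_i^k|\beta_i|\Big\},
\end{equation}
where $w_i^k:=\min\{u_\epsilon,|\beta_i^k|^{q-1}\}$ and $u_\epsilon:=(\epsilon/(p\lambda_1))^{(q-1)/q}$. For designs whose column norms are at most $K$, the threshold on $\epsilon$ in \cite{ding} takes the form
\begin{equation}\label{class}
\max_i\|X_i\|_r\le K<q\lambda_1u_\epsilon .
\end{equation}
Under this condition, every accumulation point of \eqref{iter} is a generalized first-order stationary point, and its nonzero entries are bounded away from zero \cite[Theorem 4]{ding}. In the simulations of \cite{ding}, the iteration is stopped once
\begin{equation}\label{stop}
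\|\beta^{k+1}-\beta^k\|_2\le\eta\max\{\|\beta^k\|_2,1\}.
\end{equation}
The convergence theorem treats the three recommended losses alike and gives no rate. A natural question is how strong a rate can be added to it, and whether that rate depends on $r$.

Two kinds of general results bear on this question. First, a descent argument gives $O(\eta^{-2})$ steps. This order is sharp for steepest descent \cite{cgt} and for the difference-of-convex algorithm \cite{dca}, but the examples use freely designed functions and iterates that travel arbitrarily far. The oracle lower bounds in growing dimension \cite{carmon} and in fixed dimension \cite{ou} also concern arbitrary smooth functions, so they do not apply to \eqref{model}. Second, the Kurdyka--{\L}ojasiewicz inequality \cite{kurdyka} yields finite length and faster rates for gradient methods \cite{josz} and for proximal reweighted methods \cite{wang}. Finite length gives $O(\eta^{-1})$ steps, with a constant that depends on the objective. It is not clear from these results which order is correct uniformly over regression data.

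In this paper, we answer the question for fixed $p\ge2$, $q\in(0,1)$, $\lambda_1,\lambda_2>0$ and $K<q\lambda_1u_\epsilon$. Let $N_{p,r}(\eta)$ be the supremum of the first index $k$ at which \eqref{stop} holds, taken over all $n$, $y$, $\beta^0$ and all $X$ satisfying \eqref{class}. Put
\begin{equation}\label{gamma}
\gamma:=\min\Big\{2,\ 1+\frac{p-1}{r}\Big\}\quad\text{if }r<\infty,\qquad \gamma:=2\quad\text{if }r=\infty .
\end{equation}
We prove that $N_{p,r}(\eta)=O(\eta^{-1})$ if $r$ is an even integer. For every other $r$ and every sufficiently large $K$, we prove that
\[
N_{p,r}(\eta)=\eta^{-\gamma+o(1)}\qquad(\eta\downarrow0).
\]
For these $r$ and $K$, the order is exactly $\eta^{-2}$ when $p>r+1$, and also when $r=\infty$ and $p\ge3$.

The proofs build on several classical ideas. The upper bounds follow Yomdin's method for counting near-critical values \cite{yomdin}. The bound for even $r$ is an application of the o-minimal arguments behind the length bounds of \cite{kurdyka,dak}. The lower bounds start from Whitney's function that is nonconstant on a connected set of critical points \cite{whitney}, and they use Fourier representations by ridge functions in the manner of Barron \cite{barron,kb}. The Morse--Sard property of such superpositions is discussed by Wojtowytsch \cite{woj}. Even exponents are also known to be exceptional in the isometric theory of $L^r$ \cite{rudin} and in subspace sketching \cite{lww}.

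Three further ingredients are needed for \eqref{model}. Although $|t|^r$ is in general smooth only to order $r$, each observation is singular along a single hyperplane, and this gains a full order in Yomdin's count. To match that gain, we arrange Whitney's construction periodically, so that $b^p$ copies cost only a factor of order $(\log b)^p$ in Fourier norm. Finally, observations enter the loss with positive weights and must cancel the prescribed penalty, which leads to a truncated moment problem.

The rest of the paper proceeds as follows. Section~\ref{theory} bounds the near-critical values of $F$ and describes the objectives that regression data can produce. Section~\ref{complexity} proves the upper and lower iteration bounds. Section~\ref{conseq} gives consequences for common losses and for high-dimensional problems, and Section~\ref{concl} concludes.

\section{Some theoretical properties}\label{theory}

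\subsection{Preliminary results}

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its closed unit ball, $e_i$ for the coordinate vectors and $\one$ for the all-ones vector. Set
\[
L(\beta):=\|X\beta-y\|_r,\qquad \phi(t):=\lambda_2t^2+\lambda_1|t|^q,\qquad \Phi(\beta):=\sum_i\phi(\beta_i),
\]
so that $F=L+\Phi$. For $T\subset\{1,\ldots,p\}$, let $\R^T$ be the space of vectors supported in $T$. Throughout, $p\ge2$ and $\lambda_1,\lambda_2>0$. The letter $C$ denotes constants that may depend on $p,q,r,\lambda_1,\lambda_2,K$, but never on $n,X,y,\beta^0,\epsilon$ or $\eta$.

We use three known facts.
\begin{itemize}
\item[(F1)] (John \cite{john}.) For every nonempty compact convex $D\subset\R^p$, there is an affine map $A$ from $\R^p$ to the affine hull of $D$ with $A(\B/p)\subset D\subset A(\B)$.
\item[(F2)] (Definable choice, monotonicity and uniform finiteness \cite{vdm}.) Let $H_\pi:Z_\pi\to\R$, with $Z_\pi\subset\R^p$, be a family definable in the real exponential field, which is o-minimal \cite{wilkie}. Then $H_\pi(Z_\pi)$ is a union of points and open intervals whose number is bounded independently of $\pi$. These can be chosen so that over each interval there is a $C^1$ curve $t\mapsto z(t)\in Z_\pi$ with monotone coordinates and $H_\pi(z(t))=t$.
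\item[(F3)] (Richter; see \cite[Theorem 1.24]{schm}.) Given $d$ integrable real functions on a measure space, there is a positive measure on that space with at most $d$ atoms that gives each of them the same integral.
\end{itemize}

\begin{definition}
Let $\underline t:=(q\lambda_1/K)^{1/(1-q)}$. A \emph{box} is a set
\[
D=\{\beta\in\R^T:\ \underline t\le \varsigma_i\beta_i\le K/(2\lambda_2)\ \text{ for all } i\in T\},
\]
where $T\ne\emptyset$ and $\varsigma_i\in\{-1,1\}$. A point $\beta\in D$ is \emph{$\sigma$-critical} if $\|(\xi_i+\phi'(\beta_i))_{i\in T}\|\le\sigma$ for some $\xi\in\partial L(\beta)$.
\end{definition}

There are fewer than $3^p$ boxes. The number $\underline t$ is the lower bound for nonzero entries from \cite[Theorem 2]{ding}, and the argument given there also confines the iterates. Put $s_k:=\|\beta^{k+1}-\beta^k\|$, and call an index $k$ \emph{regular} if $k\ge1$ and $\beta^k$ and $\beta^{k+2}$ have the same support.

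\begin{lemma}\label{basic}
Suppose that \eqref{class} holds. Then the supports of the iterates \eqref{iter} are nested and nonincreasing. Hence at most $2p+1$ indices are not regular, and the regular indices with a given support are consecutive. If $k$ is regular and $\beta^k\neq0$, then $\beta^k$ and $\beta^{k+1}$ lie in boxes, $\beta^{k+1}$ is $Cs_k$-critical, and
\begin{equation}\label{descent}
F(\beta^{k+1})\le F(\beta^k)-\lambda_2s_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
By optimality, there is $\xi\in\partial L(\beta^{k+1})$ such that
\[
\xi_i+2\lambda_2\beta_i^{k+1}+q\lambda_1w_i^k\operatorname{Sign}(\beta_i^{k+1})=0\quad\text{whenever }\beta_i^{k+1}\ne0 .
\]
Since $|\xi_i|\le\|X_i\|_r$, we obtain
\begin{equation}\label{kkt}
2\lambda_2|\beta_i^{k+1}|+q\lambda_1w_i^k\le\|X_i\|_r\le K\quad\text{whenever }\beta_i^{k+1}\ne0 .
\end{equation}
For such $i$, it follows that $|\beta_i^{k+1}|\le K/(2\lambda_2)$ and $w_i^k<u_\epsilon$. Thus $w_i^k=|\beta_i^k|^{q-1}$ and $|\beta_i^k|>\underline t$. This proves the statements on supports and boxes.

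Let $k$ be regular with support $T$. For $i\in T$,
\[
|\xi_i+\phi'(\beta_i^{k+1})|=q\lambda_1\big||\beta_i^{k+1}|^{q-1}-|\beta_i^k|^{q-1}\big|\le\lambda_1\underline t^{\,q-2}|\beta_i^{k+1}-\beta_i^k| ,
\]
so $\beta^{k+1}$ is $Cs_k$-critical. By strong convexity, the objective in \eqref{iter} decreases by at least $\lambda_2s_k^2$ from $\beta^k$ to $\beta^{k+1}$. By concavity of $t^q$, the function $F$ decreases by at least as much.
\end{proof}

\subsection{Near-critical values of the objective}

In this subsection, $1<r<\infty$ and $J:=\lfloor r\rfloor+1$. We first treat the case in which a polynomial takes the place of $L^r$. Points count as intervals.

\begin{lemma}\label{tame}
Let $A:\R^p\to\R^T$ be affine, let $P$ be a polynomial of degree at most $J$, and put $H:=P^{1/r}+\Phi\circ A$. Let $Q$ be a cube of side $\delta$ and let $s>0$. Denote by $Z$ the set of $z\in Q$ such that $P(z)>0$, $(Az)_i\ne0$ for all $i\in T$, and $\|\nabla H(z)\|\le s$. Then $H(Z)$ is a union of at most $C$ intervals of total length at most $C\delta s$.
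\end{lemma}

\begin{proof}
These functions and sets form a definable family with parameters $(A,P,Q,s)$, so (F2) applies. A curve in $Q$ with monotone coordinates has length at most $C\delta$. Along each curve given by (F2), we have $1=\langle\nabla H(z(t)),z'(t)\rangle\le s\|z'(t)\|$. Integration shows that the corresponding interval has length at most $C\delta s$.
\end{proof}

We now obtain a bound that does not depend on the number of observations.

\begin{theorem}\label{sard}
Suppose that $1<r<\infty$, $\max_i\|X_i\|_r\le K$ and $0<\sigma\le1$. The values of $F$ at the $\sigma$-critical points of a box $D$ can be covered by $C\sigma^{-1-(p-1)/r}$ intervals of length $\sigma^2$. If $r$ is an even integer, then $C\sigma^{-1}$ such intervals suffice.
\end{theorem}

\begin{proof}
Put $D_1:=D$, and $D_\rho:=\{\beta\in D:L(\beta)\le\rho\}$ for $\rho=\frac12,\frac14,\ldots$. For each nonempty $D_\rho$, choose $A$ by (F1), and let $A_0$ be its linear part. Then
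\begin{equation}\label{johnb}
\|A_0z\|\le C\|z\|,\qquad\|XA_0z\|_r\le C\rho\|z\| .
\end{equation}
The first bound holds because $D$ is bounded. The second follows from the column bound if $\rho=1$. If $\rho<1$, it follows from $\|XA_0z\|_r/p\le L(A(z/p))+L(A(0))\le2\rho$ for $z\in\B$. Every $\sigma$-critical point of $D_\rho$ has the form $Az$ with $z\in\B$, and it satisfies
\begin{equation}\label{critz}
\|A_0^\top\xi+\nabla(\Phi\circ A)(z)\|\le C\sigma\quad\text{for some }\xi\in\partial L(Az).
\end{equation}

\emph{Step 1: small residuals.} Let $\rho$ be the largest dyadic number smaller than $\sigma$. On $D_\rho$ we have $0\le L\le\sigma$, and \eqref{johnb} gives $\|A_0^\top\xi\|\le C\sigma$. By \eqref{critz} and Lemma~\ref{tame} with $P=1$, the values in question lie in $C$ intervals of total length $C\sigma$. These are covered by $C\sigma^{-1}$ intervals of length $\sigma^2$.

If $r$ is even, the remaining points have $L>0$. They are handled by Lemma~\ref{tame} with $\rho=1$ and the polynomial $P=L^r\circ A$. This proves the second assertion.

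\emph{Step 2: polynomial approximation.} For general $r$, it remains to treat the shells $\{\beta\in D_\rho:L(\beta)>\rho/2\}$ for dyadic $\rho\in[\sigma,1]$. Write
\[
G(z):=\rho^{-r}L(Az)^r=\text{const}+\sum_jm_j|\langle\theta_j,z\rangle-c_j|^r,\qquad\|\theta_j\|=1,\quad m_j>0 .
\]
By \eqref{johnb}, we have $\sum_jm_j\le C$, and $G^{1/r}$ is $C$-Lipschitz. On the shell, $G>2^{-r}$.

Cover $\B$ by $C\delta^{-p}$ grid cubes of side $\delta:=\delta_0(\sigma/\rho)^{1/r}$, where $\delta_0\le1$ is a small constant. Let $\Delta_{jQ}$ be the distance from the center of the cube $Q$ to the hyperplane $\langle\theta_j,z\rangle=c_j$. Define a polynomial $P_Q$ by modifying the terms of $G$ as follows. If $\Delta_{jQ}\le\sqrt p\,\delta$, delete the $j$-th term. Otherwise, replace it by its Taylor polynomial of degree $J$ at the center of $Q$. In the latter case, the derivatives of order $J+1$ of this term are at most $Cm_j\Delta_{jQ}^{r-J-1}$ on $Q$. Hence, on $Q$,
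\[
\delta^{-1}|G-P_Q|+\|\nabla G-\nabla P_Q\|\le \varepsilon_Q:=C\delta^{r-1}\sum_jm_j(1+\Delta_{jQ}/\delta)^{r-J-1}.
\]
A slab of width $\delta$ contains at most $C\delta^{1-p}$ centers, and $r-J-1<-1$. Therefore
\begin{equation}\label{avg}
\max_Q\varepsilon_Q\le C\delta^{r-1},\qquad\sum_Q\varepsilon_Q\le C\delta^{r-p}.
\end{equation}

\emph{Step 3: counting.} Choose $\delta_0$ so that $|G-P_Q|\le2^{-r-1}$ on every cube $Q$. At points of $Q$ that belong to the shell, we then have $P_Q\ge G/2\ge2^{-r-1}$ and
\[
\nabla P_Q^{1/r}-\nabla G^{1/r}=\tfrac1rP_Q^{1/r-1}(\nabla P_Q-\nabla G)+\big((P_Q/G)^{1/r-1}-1\big)\nabla G^{1/r}.
\]
This vector has norm at most $C\varepsilon_Q$, and $|P_Q^{1/r}-G^{1/r}|\le C\delta\varepsilon_Q$. Apply Lemma~\ref{tame} with $P=\rho^rP_Q$ and $s=C(\sigma+\rho\varepsilon_Q)$, and enlarge each resulting interval by $C\rho\delta\varepsilon_Q$. By \eqref{critz}, the values arising from $Q$ lie in $C$ intervals of total length $C\delta(\sigma+\rho\varepsilon_Q)$.

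By \eqref{avg}, the whole shell gives $C\delta^{-p}$ intervals of total length at most $C\delta^{1-p}(\sigma+\rho\delta^r)\le C\delta^{1-p}\sigma$. Since $\delta\ge\delta_0\sigma$, the number of intervals of length $\sigma^2$ needed to cover them is at most
\[
C(\delta^{-p}+\delta^{1-p}\sigma^{-1})\le C\sigma^{-1}(\rho/\sigma)^{(p-1)/r}.
\]
Summing this geometric series over $\rho$ completes the proof.
\end{proof}

\subsection{Objectives produced by regression data}

In this subsection, constants do not depend on $K$. Unless stated otherwise, $r\in[1,\infty)$ is not an even integer, and $J:=\lfloor r\rfloor+1$. For $f\in C_c^\infty(\R^p)$, let $\hat f(\xi):=\int f(x)e^{-\mathrm i\langle\xi,x\rangle}dx$ and define the Barron-type norm
\begin{equation}\label{barron}
\bn f:=(2\pi)^{-p}\int(1+\|\xi\|)^{r+1}|\hat f(\xi)|\,d\xi .
\end{equation}
This norm is translation invariant and submultiplicative, and it bounds $f$ and its derivatives up to order two. It satisfies $\bn{f(B\,\cdot)}\le B^{r+1}\bn f$ for $B\ge1$. For functions supported in a fixed ball, it is bounded in terms of finitely many derivatives. We fix an even function $\chi\in C_c^\infty(-2,2)$ that equals $1$ on $[-1,1]$.

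Let $\mathcal C$ be the convex cone of functions
\[
G(x)=\int|\langle v,x\rangle-c|^r\,d\mu(v,c),
\]
where $\mu$ is a finite positive measure on $\R^p\times\R$ with finite $r$-th moment. These are the population versions of $L^r$. We first show that, on the unit ball, $\mathcal C$ contains all small perturbations of one fixed function.

\begin{lemma}\label{cone}
There is a smooth $G_0\in\mathcal C$ such that, for every real $f\in C_c^\infty(\R^p)$ with $\bn f\le1$, the function $G_0+f$ agrees on $\B$ with a member of $\mathcal C$.
\end{lemma}

\begin{proof}
For $t\ge0$, put $k_t(s):=\chi(s)e^{\mathrm its}$, and define $\varrho_t$ by $\hat\varrho_t(\zeta)=|\zeta|^{r+1}\hat k_t(\zeta)$. Fourier inversion gives $|\varrho_t|\le C(1+t)^{r+1}$. Away from the origin, the inverse transform of $|\zeta|^{r+1}$ is a multiple, possibly zero, of $|c|^{-r-2}$. Hence $|\varrho_t(c)|\le C|c|^{-r-2}$ for $|c|\ge3$, and so
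\[
|\varrho_t(c)|\le C(1+t)^{r+1}\varpi(c),\qquad\varpi(c):=(1+c^2)^{-(r+2)/2}.
\]
The moments of $\varrho_t$ of order less than $r$ vanish, because $\hat\varrho_t(\zeta)=O(|\zeta|^{r+1})$.

Let $\mathcal T$ consist of the terms of degree less than $r$ in the Taylor series of the cosine. Since $r$ is not even, the integral
\[
\int_\R\big(\cos(s\zeta)-\mathcal T(s\zeta)\big)|\zeta|^{-r-1}d\zeta=c_r|s|^r
\]
converges absolutely. Its integrand has constant sign, so $c_r\ne0$. Fubini's theorem and the vanishing moments give
\[
c_r\int|s-c|^r\varrho_t(c)\,dc=\int|\zeta|^{-r-1}\!\int\cos((s-c)\zeta)\varrho_t(c)\,dc\,d\zeta=2\pi k_t(s).
\]
Insert this identity into the Fourier inversion formula for $f$ in polar coordinates, and take real parts. For $x\in\B$, we obtain
\[
f(x)=\int_{\|\theta\|=1}\int_\R|\langle\theta,x\rangle-c|^r\varrho_f(\theta,c)\,dc\,d\theta,\qquad|\varrho_f(\theta,c)|\le m_f(\theta)\varpi(c),
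\]
where $m_f(\theta):=C\int_0^\infty(1+t)^{r+1}|\hat f(t\theta)|t^{p-1}dt$.

For an integrable function $m\ge0$ on the sphere, put
\[
S_m(x):=\int m(\theta)\Pi(\langle\theta,x\rangle)\,d\theta,\qquad\Pi(s):=\int|c|^r\varpi(s-c)\,dc .
\]
The function $\Pi$ is smooth. If $m\ge m_f$, then $f+S_m$ agrees on $\B$ with a member of $\mathcal C$, since its density $\varrho_f+m\varpi$ is nonnegative.

Now let $\bn f\le1$, so that $\int m_f\le C$. The function $\tilde f(x):=-\chi(\|x\|)S_{m_f}(x)$ is supported in $2\B$, and each of its derivatives is bounded independently of $f$. Hence $m_{\tilde f}\le C_1$ pointwise, for a constant $C_1$. On $\B$ we have
\[
f+S_{C_1}=(f+S_{m_f})+(\tilde f+S_{C_1}),
\]
so $G_0:=S_{C_1}$ has the required property.
\end{proof}

Next, we show that the loss can cancel the penalty to order $J$. The \emph{jet} of a function $G$ is the vector $(\partial^\alpha G(0))_{|\alpha|\le J}$. Let $\mathcal J$ be the convex cone of jets of those members of $\mathcal C$ that are smooth near $0$. For $\bar t>0$, put
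\[
g(x):=\Phi(\bar t\one)-\Phi(\bar t(\one+x))=\sum_ig_1(x_i),\qquad g_1(s):=\phi(\bar t)-\phi(\bar t(1+s)).
\]

\begin{lemma}\label{jet}
There are $\bar t,M>0$ such that the jet of $(M+g)^r$ lies in the interior of $\mathcal J$.
\end{lemma}

\begin{proof}
Write $(r)_j:=r(r-1)\cdots(r-j+1)$.

\emph{Step 1: the closure $\overline{\mathcal J}$ contains $(v^\alpha)_{|\alpha|\le J}$ for every $v\in\R^p$.} The function $\int_\delta^\infty|\langle v,x\rangle+c|^re^{-c}dc$ belongs to $\mathcal C$ and is smooth near $0$. Its derivative of order $\alpha$ at $0$ equals
\[
v^\alpha(r)_{|\alpha|}\int_\delta^\infty c^{r-|\alpha|}e^{-c}dc .
\]
As $\delta\downarrow0$, this tends to $\Gamma(r+1)v^\alpha$ whenever $|\alpha|<r+1$. The only other possibility is that $r$ is odd and $|\alpha|=r+1$, in which case the derivative is zero. For odd $r$, we therefore add $\frac12\int_{-\delta}^\delta|\langle v,x\rangle+c|^rdc$. Its jet tends to that of $\langle v,x\rangle^{r+1}/(r+1)$, which supplies exactly the missing terms.

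\emph{Step 2: multi-indices with a given support.} For $S\subset\{1,\ldots,p\}$ with $|S|\le J$, let $I_S$ be the set of $\alpha$ with $|\alpha|\le J$ and support exactly $S$. Let $\mathcal M_S$ be the convex cone generated by the vectors $(v^\alpha)_{\alpha\in I_S}$ with $v\in\R^S$. We claim that, for small $\bar t$,
\[
m^S:=\Big((r)_{|S|}\prod_{i\in S}g_1^{(\alpha_i)}(0)\Big)_{\alpha\in I_S}\in\operatorname{int}\mathcal M_S .
\]
This is clear for $S=\emptyset$. If $r$ is odd and $|S|=r+1$, then $I_S$ has one element and $\mathcal M_S=\R$. In all other cases $(r)_{|S|}>0$. For $j\ge1$,
\[
\lim_{\bar t\downarrow0}\frac{g_1^{(j)}(0)}{\lambda_1\bar t^{\,q}}=-(q)_j=\int_{-\infty}^0v^j\,d\nu(v),\qquad d\nu(v):=\frac{q\,e^v|v|^{-1-q}}{\Gamma(1-q)}\,dv .
\]
Thus a positive multiple of $m^S$ tends to $(\int v^\alpha d\nu^{\otimes S})_{\alpha\in I_S}$. A nonzero linear functional that is nonnegative on $\mathcal M_S$ corresponds to a nonzero nonnegative polynomial, whose integral against $\nu^{\otimes S}$ is positive. By separation, the limit is an interior point of $\mathcal M_S$. This proves the claim, and we fix such a $\bar t$.

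\emph{Step 3: combining the supports.} Let $\Delta_M$ multiply the coordinates in $I_S$ by $M^{|S|}$, for each $S$. Since $g_1(0)=0$, the binomial series shows that
\[
\Delta_M\operatorname{jet}\big((1+g/M)^r\big)\longrightarrow m:=(m^S)_S\qquad(M\to\infty).
\]
For $v\in\R^S$, the vector $\Delta_M(M^{-|S|}v^\alpha)_\alpha$ tends to the vector that equals $v^\alpha$ on $I_S$ and vanishes elsewhere. By Step 1, every point of $\prod_S\mathcal M_S$ is therefore a limit of points of $\Delta_M\overline{\mathcal J}$ as $M\to\infty$.

By Step 2, there is a simplex in $\prod_S\mathcal M_S$ with $m$ in its interior. Approximating its vertices, we see that the jet of $(1+g/M)^r$ is interior to $\overline{\mathcal J}$ for large $M$. A convex set and its closure have the same interior, which completes the proof.
\end{proof}

The two lemmas allow us to prescribe the gradient of $F$ at any finite set of points in a fixed cube.

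\begin{theorem}\label{realize}
Suppose that $r\in[1,\infty]$ is not an even integer. If $r=\infty$, let $\bn\cdot$ denote the norm \eqref{barron} for $r=1$. There are $\bar t,\tau,\kappa,K_0>0$, depending only on $p,q,r,\lambda_1,\lambda_2$, with the following properties.

The map $\beta(x):=\bar t\one+\tau(x+e_1)$ sends $[-3,3]^p$ into $[\bar t/2,2\bar t]^p$. Let $f\in C_c^\infty(\R^p)$ be real with $\bn f\le\kappa$, and let $x^1,\ldots,x^N\in[-3,3]^p$. Then there are data $(X,y)$ with
\[
n\le(p+1)(N+1),\qquad\max_i\|X_i\|_r\le K_0,
\]
such that $x\mapsto F(\beta(x))$ is differentiable at every $x^k$ with gradient $\nabla f(x^k)$.
\end{theorem}

\begin{proof}
A fixed translation and dilation changes $\bn\cdot$ by at most a constant factor. It therefore suffices to use the coordinates $\beta=\bar t(\one+x)$ and to treat points in the interior of some ball $\tau_0\B$ with $\tau_0\le1/4$. In these coordinates $F=L-g+\text{const}$, so we need $\nabla L=\nabla(g+f)$ at the given points.

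Suppose first that $r<\infty$, and take $\bar t$ and $M$ from Lemma~\ref{jet}. For some $\kappa_1>0$, we can write
\[
(M+g)^r=2\kappa_1G_0+G_1+R\quad\text{near }0,
\]
where $G_1\in\mathcal C$ is smooth near $0$ and $R$ is smooth with zero jet. Put $\chi_0(x):=\chi(\|x\|/\tau_0)$. Each derivative of $z\mapsto\tau_0^{-J-1}\chi(\|z\|)R(\tau_0z)$ remains bounded as $\tau_0\downarrow0$. Hence $\bn{\chi_0R}\le C\tau_0^{J-r}$. Since $J>r$, we can fix $\tau_0$ so that $\bn{\chi_0R}\le\kappa_1$ and $M+g>0$ on $2\tau_0\B$.

Let $U_1:=\chi_0(M+g)^r$ and $U_2:=\chi_0(M+g)^{-1}$. By submultiplicativity, if $\kappa$ is small enough, then $|U_2f|<1$ and
\[
\tilde f:=U_1\big((1+U_2f)^r-1\big)=U_1\sum_{j\ge1}\binom rj(U_2f)^j
\]
satisfies $\bn{\tilde f}\le\kappa_1$. On $\tau_0\B$, we have $M+g+f>0$ and
\[
(M+g+f)^r=G_1+(\kappa_1G_0+\chi_0R)+(\kappa_1G_0+\tilde f).
\]
By Lemma~\ref{cone}, this function agrees on $\tau_0\B$ with some $G\in\mathcal C$. Let $\mu$ be the measure of $G$.

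We now replace $\mu$ by finitely many observations. If $r=1$, differentiability of $G$ at $x^k$ forces $\mu\{v\ne0,\ \langle v,x^k\rangle=c\}=0$, and we discard these null sets. For every $r$, each integrand $|\langle v,x\rangle-c|^r$ is then differentiable at all $x^k$, and its gradient integrates to $\nabla G(x^k)$. Apply (F3) to the values and gradients of the integrand at $x^1,\ldots,x^N$ and to its values at $0,\tau_0e_1,\ldots,\tau_0e_p$.

Each atom gives one observation after its weight is absorbed into $(v,c)$ and $x=\beta/\bar t-\one$ is substituted. The resulting $L^r$ has the same values and gradients as $G$ at the points $x^k$. Thus $\nabla L=\nabla(g+f)$ there. The triangle inequality gives the column bound
\[
\bar t\tau_0\|X_i\|_r\le G(\tau_0e_i)^{1/r}+G(0)^{1/r}\le C .
\]

Finally, suppose that $r=\infty$. Choose $\bar t$ with $\phi''(\bar t)<0$. For small $\tau_0$ and $\kappa$, the function $g+f$ is strictly convex on $\tau_0\B$ and has a uniformly bounded gradient there. Choose $M$ so large that all tangent affine functions of $M+g+f$ at points of $\tau_0\B$ are positive on $\tau_0\B$. Take the tangent functions at the distinct points $x^k$ as the residuals. At $x^k$, the largest absolute residual is attained only by the tangent at $x^k$. This gives the required gradient, and the entries of $X$ are bounded.
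\end{proof}

\section{Iteration complexity of the reweighted framework}\label{complexity}

\subsection{Upper bounds for \eqref{iter}}

By Lemma~\ref{basic}, steps of comparable length produce well-separated near-critical values. Theorem~\ref{sard} therefore limits their number.

\begin{theorem}\label{upper}
Suppose that $r\in[1,\infty]$, that \eqref{class} holds and that $0<\eta\le1$. Then the number of indices $k$ with $\|\beta^{k+1}-\beta^k\|>\eta$ is at most $C\eta^{-\gamma}$. If $r$ is an even integer, it is at most $C\eta^{-1}$. The same bounds hold for $N_{p,r}(\eta)$.
\end{theorem}

\begin{proof}
It suffices to count regular indices with a fixed nonempty support. The function $L$ is $K\sqrt p$-Lipschitz, so the oscillation of $F$ on the union of the boxes is at most $C$. Summing \eqref{descent} gives $\sum s_k^2\le C$, and hence the bound $C\eta^{-2}$. This settles $r=1$ and $r=\infty$.

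Let $1<r<\infty$. Steps longer than a fixed constant are bounded in number, so we consider only small dyadic $\sigma\ge\eta$. Fix a box $D$, and take the regular indices with $\beta^{k+1}\in D$ and $\sigma/2<s_k\le\sigma$. The points $\beta^{k+1}$ are $C\sigma$-critical. By \eqref{descent}, their values under $F$ differ pairwise by at least $\lambda_2\sigma^2/4$. Theorem~\ref{sard} bounds their number by $C\sigma^{-1-(p-1)/r}$, and by $C\sigma^{-1}$ if $r$ is even. We now sum over $\sigma$ and $D$. The last assertion holds because \eqref{stop} can fail only when $s_k>\eta$.
\end{proof}

\subsection{A long valley with small Fourier norm}

For the lower bounds, we construct a long curve in $Q:=(-1,1)^p$ along which the iterates will travel. Write $x=(x_1,x')$, and let $\Gamma_0$ be the $x_1$-axis. Each curve $\Gamma_m$ below is smooth and embedded, and it coincides with $\Gamma_0$ outside a compact subset of $Q$.

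We parametrize $\Gamma_m$ by arclength so that the parameter equals $x_1$ on the incoming ray. On the outgoing ray, the parameter then equals $x_1+\Lambda_m$, where $\Lambda_m$ is the excess length. Let $d_m(x)$ be the distance from $x$ to $\Gamma_m$, and let $t_m(x)$ be the parameter of the nearest point. From now on, constants may also depend on the integer $b$ below.

\begin{proposition}\label{valley}
Let $1\le r<\infty$. There is $C_*\ge1$, depending only on $p$ and $r$, with the following property. For an integer $b\ge6$, put
\[
B:=5b,\qquad\vartheta:=\max\{b^p/B,\ C_*(\log b)^pB^r\}.
\]
Then there are $c_0\in(0,1)$ and curves $\Gamma_m$, $m\ge1$, such that the following hold.
\begin{itemize}
\item[(a)] $C^{-1}(b^p/B)^m\le\Lambda_m\le C(b^p/B)^m$.
\item[(b)] On the tube $\Omega_m:=\{d_m<c_0B^{-m}\}$, the functions $t_m$ and $d_m^2$ are well defined and smooth, and
\begin{equation}\label{tube}
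\tfrac12\le\|\nabla t_m\|\le2,\quad\nabla t_m\perp\nabla d_m^2,\quad\|\nabla d_m^2\|=2d_m,\quad\|\nabla^2d_m^2\|\le4 .
\end{equation}
Within the tube, $t_m=x_1$ and $d_m=\|x'\|$ where $x_1\le-1$, and $t_m=x_1+\Lambda_m$ where $x_1\ge1$.
\item[(c)] There are $\tilde t_m,\tilde v_m\in C_c^\infty(\R^p)$ that agree with $t_m$ and $d_m^2$, respectively, on $\Omega_m\cap3Q$ and satisfy $\bn{\tilde t_m}+B^m\bn{\tilde v_m}\le C\vartheta^m$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the curves.} Let $\mathcal A:=\{0,1/b,\ldots,(b-1)/b\}^p$ and $Q_a:=a+B^{-1}Q$ for $a\in\mathcal A$. The doubled cubes $a+2B^{-1}\overline Q$ are disjoint and lie in $[-2/B,1-3/B]^p$. They form $b^{p-1}$ rows parallel to $e_1$. Order the rows, starting with the one on $\Gamma_0$, so that consecutive rows are neighbors in the grid.

The curve $\Gamma_1$ arrives along $\Gamma_0$ and follows the axis of the current row up to $x_1=1-2/B$. It then moves halfway to the next row, returns parallel to the rows to $x_1=-1/2$, and moves onto the axis of the next row. It follows the last row up to $x_1=1-1/B$, goes straight to $\Gamma_0$ within that hyperplane, and leaves along $\Gamma_0$. We round the corners slightly. The resulting curve meets each doubled cube exactly in its axis, which it traverses in the direction $e_1$.

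We obtain $\Gamma_{m+1}$ from $\Gamma_1$ by replacing its part in each $Q_a$ by $a+B^{-1}(\Gamma_m\cap Q)$. Then $\Lambda_{m+1}=\Lambda_1+(b^p/B)\Lambda_m$. Since $b^p>B$, this proves (a).

\emph{Step 2: three templates.} Choose $c_0<1/B$ so small that $\{d_1<2c_0\}$ is a tubular neighborhood of $\Gamma_1$ on which \eqref{tube} holds. Let $\psi$ be smooth, equal to $0$ on $(-\infty,-1/2]$ and equal to $1$ on $[1/2,\infty)$. Let $n_a$ be the number of centers that precede $a$ on $\Gamma_1$. On $\overline{Q_a}$, prescribe
\[
t_*=t_1(a)+x_1-a_1,\qquad v_*=\|x'-a'\|^2,\qquad w_*=n_a+\psi(B(x_1-a_1)).
\]
On the rest of $\{d_1\le c_0\}$, prescribe $t_*=t_1$ and $v_*=d_1^2$, and let $w_*$ be the number of centers that precede the nearest point of $\Gamma_1$.

For small $c_0$, these prescriptions define smooth functions on a neighborhood of the union of the tube and the cubes. Near $\partial Q$ and outside $Q$, they equal $x_1+\Lambda_1\psi(x_1)$, $\|x'\|^2$ and $b^p\psi(x_1)$. Using a cutoff, we can therefore extend them to $\R^p$ in the form
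\[
t_*=x_1+\Lambda_1\psi(x_1)+E,\qquad v_*=\|x'\|^2+V,\qquad w_*=b^p\psi(x_1)+W,
\]
with $E,V,W\in C_c^\infty(Q)$. We decrease $c_0$ so that $Q^0:=[-1+2c_0,1-2c_0]^p$ contains all cubes $Q_a$ and the set where $\Gamma_1$ and $\Gamma_0$ differ. Then every $\Gamma_m$ coincides with $\Gamma_0$ outside $Q^0$.

\emph{Step 3: the recursion.} For $u\in C_c^\infty(Q)$, put $\mathcal Su(x):=\sum_{a\in\mathcal A}u(B(x-a))$. Starting from $E_0=V_0=0$ and $\Lambda_0=0$, define functions in $C_c^\infty(Q)$ by
\begin{equation}\label{rec}
E_{m+1}:=E+B^{-1}\Lambda_mW+B^{-1}\mathcal SE_m,\qquad V_{m+1}:=V+B^{-2}\mathcal SV_m .
\end{equation}
We prove by induction that, on $\Omega_m$, nearest points are unique, \eqref{tube} holds, and
\begin{equation}\label{formula}
t_m=x_1+\Lambda_m\psi(x_1)+E_m,\qquad d_m^2=\|x'\|^2+V_m .
\end{equation}
The case $m=0$ is immediate. At level $m+1$, the right-hand sides of \eqref{formula} equal
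\begin{equation}\label{rhs}
t_*+B^{-1}\Lambda_mw_*+B^{-1}\mathcal SE_m\qquad\text{and}\qquad v_*+B^{-2}\mathcal SV_m .
\end{equation}

Let $x\in\Omega_{m+1}$, and suppose first that $x\in Q_a$. In the doubled cube, $\Gamma_{m+1}$ coincides with $a+B^{-1}\Gamma_m$. Hence $z:=B(x-a)$ lies in $\Omega_m$, and
\[
t_{m+1}(x)=t_1(a)+B^{-1}\big(n_a\Lambda_m+t_m(z)\big),\qquad d_{m+1}(x)=B^{-1}d_m(z).
\]
By the induction hypothesis, $t_{m+1}$ and $d_{m+1}^2$ are given by \eqref{rhs}. The relations \eqref{tube} are invariant under this rescaling.

Suppose next that $x$ lies in none of the cubes $Q_a$. The open ball of radius $2c_0/B$ about $x$ misses every set $a+B^{-1}Q^0$, so $\Gamma_{m+1}$ coincides with $\Gamma_1$ in this ball. Near $x$, we thus have $d_{m+1}=d_1$, and $t_{m+1}-t_1$ is the constant $B^{-1}\Lambda_mw_*(x)$. The terms involving $\mathcal S$ vanish at $x$, so \eqref{rhs} and \eqref{tube} hold again. This completes the induction and proves (b).

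\emph{Step 4: the norm.} We have $\mathcal Su(x)=U(Bx)$, where $\hat U=\hat u\,\mathcal D$ and
\[
\mathcal D(\xi):=\prod_{i=1}^p\sum_{j=0}^{b-1}e^{-5\mathrm ij\xi_i}.
\]
By the classical estimate for the Dirichlet kernel, the integral of $|\mathcal D|$ over any unit cube is at most a constant, depending only on $p$, times $(\log b)^p$. Fix $\chi_1\in C_c^\infty(\R^p)$ equal to $1$ on $3Q$. Since $u=\chi_1u$, we have $|\hat u|\le|\hat\chi_1|*|\hat u|$. Using $1+\|\xi\|\le(1+\|\xi-\zeta\|)(1+\|\zeta\|)$, we get
\[
\bn U\le\bn u\,\sup_\zeta\int(1+\|\xi-\zeta\|)^{r+1}|\hat\chi_1(\xi-\zeta)|\,|\mathcal D(\xi)|\,d\xi\le\tfrac12C_*(\log b)^p\bn u .
\]
Here $C_*$ depends only on $p$ and $r$, because $\hat\chi_1$ decays rapidly. Consequently, $\bn{\mathcal Su}\le\frac12\vartheta B\bn u$. Since $\Lambda_m\le C\vartheta^m$ and $B<\vartheta$, the recursion \eqref{rec} gives
\[
\bn{E_{m+1}}+B^{m+1}\bn{V_{m+1}}\le C\vartheta^m+\tfrac12\vartheta\big(\bn{E_m}+B^m\bn{V_m}\big).
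\]
Thus $\bn{E_m}+B^m\bn{V_m}\le C\vartheta^m$. By \eqref{formula}, statement (c) holds with
\[
\tilde t_m:=\chi_1\cdot(x_1+\Lambda_m\psi(x_1))+E_m,\qquad\tilde v_m:=\chi_1\|x'\|^2+V_m .\qedhere
\]
\end{proof}

\subsection{Lower bounds for \eqref{iter}}

We now show that the exact iterates follow this valley in short steps. The initial weights are all equal, so the first subproblem has an ordinary elastic-net penalty.

\begin{theorem}\label{lower}
Suppose that $r\in[1,\infty]$ is not an even integer. There are $\bar t,K_0>0$, depending only on $p,q,r,\lambda_1,\lambda_2$, such that the following holds whenever $q\lambda_1u_\epsilon>K_0$.

For each $\gamma'<\gamma$, there is $c>0$ such that, for all small $\eta$, there exist $N\ge c\eta^{-\gamma'}$ and data with $n\le(p+1)(N+1)$ and $\max_i\|X_i\|_r\le K_0$ for which the iterates \eqref{iter} started at $\beta^0=\bar t\one$ satisfy
\[
\beta^{k+1}\in[\bar t/2,2\bar t]^p,\qquad\|\beta^{k+1}-\beta^k\|>\eta\max\{\|\beta^k\|,1\},\qquad\|\nabla F(\beta^{k+1})\|>\eta
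\]
for $0\le k<N$. If $p>r+1$, or if $r=\infty$ and $p\ge3$, the statement also holds with $\gamma'=2$.
\end{theorem}

\begin{proof}
The loss enters the argument only through Theorem~\ref{realize}. The proof for $r=1$ therefore also covers $r=\infty$, and we assume that $r<\infty$. Take $\bar t,\tau,\kappa,K_0$ and $\beta(\cdot)$ from that theorem. Enlarge $K_0$ so that $K_0\ge q\lambda_1(\bar t/2)^{q-1}$. The weights at any point $\beta\in[\bar t/2,2\bar t]^p$ are then $\beta_i^{q-1}$.

\emph{Step 1: the iteration in the variable $x$.} For $x,z\in[-3,3]^p$, let $H(x,z)$ be the diagonal matrix with
\[
H_{ii}(x,z)^{-1}:=\tau^2q(1-q)\lambda_1\int_0^1\beta_i(x+s(z-x))^{q-2}ds .
\]
It is continuous, and its diagonal entries lie in a fixed interval $[a_-,a_+]\subset(0,\infty)$. Suppose that $\bn f\le\kappa$ and that $x^0,\ldots,x^N\in[-3,3]^p$ satisfy
\begin{equation}\label{implicit}
x^{k+1}=x^k-H(x^k,x^{k+1})\nabla f(x^{k+1}).
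\end{equation}
Take the data given by Theorem~\ref{realize} for $x^1,\ldots,x^N$, and put $\beta^k:=\beta(x^k)$. Then \eqref{implicit} says that
\[
\partial_iF(\beta^{k+1})=q\lambda_1\big((\beta_i^{k+1})^{q-1}-(\beta_i^k)^{q-1}\big)\qquad\text{for all }i .
\]
This is the optimality condition of the strongly convex problem \eqref{iter}. Hence the points $\beta^k$ are exactly its iterates, and it remains to construct $f$ and a long solution of \eqref{implicit}.

\emph{Step 2: the function $f$.} Fix $b\ge6$ and apply Proposition~\ref{valley}. For small $h>0$, define
\[
f:=h\Big(-\tilde t_m+\frac\omega\delta\,\tilde v_m\Big),\qquad\delta:=c_0B^{-m},\qquad\omega:=4a_+/a_- .
\]
By (c), we have $\bn f\le C_1h\vartheta^m$. Let $m$ be the largest integer with $C_1h\vartheta^m\le\kappa$. Then $\vartheta^m$ has order $1/h$, and $h/\delta\to0$ as $h\downarrow0$, because $\vartheta>B$. By \eqref{tube},
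\begin{equation}\label{speed}
h/2\le\|\nabla f\|\le(2+2\omega)h\quad\text{on }\Omega_m\cap3Q .
\end{equation}
Put $C_2:=a_+(2+2\omega)$ and $N:=\lfloor\Lambda_m/(2C_2h)\rfloor$.

\emph{Step 3: the trajectory.} Starting from $x^0:=-e_1$, we construct points $x^k$, $k\le N$, that solve \eqref{implicit} and satisfy
\begin{equation}\label{inv}
d_m(x^k)\le\delta/2,\qquad-1\le x_1^k\le1,\qquad t_m(x^k)\le-1+2C_2hk .
\end{equation}
Suppose that \eqref{inv} holds for some $k<N$. For small $h$, the closed ball of radius $C_2h$ about $x^k$ lies in $\Omega_m\cap3Q$. By \eqref{speed}, the map $z\mapsto x^k-H(x^k,z)\nabla f(z)$ sends this ball into itself. Brouwer's theorem gives a solution $x^{k+1}$ of \eqref{implicit} in the ball. The third inequality in \eqref{inv} for $k+1$ follows from $\|\nabla t_m\|\le2$.

Assume that $d_m(x^{k+1})>\delta/2$. Then $v:=\nabla d_m^2(x^{k+1})$ has $\|v\|>\delta$, and
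\[
\langle v,x^k-x^{k+1}\rangle=h\Big\langle v,H\Big(-\nabla t_m+\frac\omega\delta v\Big)\Big\rangle\ge h\|v\|(a_-\omega-2a_+)\ge2a_+h\delta .
\]
Taylor's formula and \eqref{tube} now give, for small $h$,
\[
d_m^2(x^k)\ge d_m^2(x^{k+1})+2a_+h\delta-2C_2^2h^2>\delta^2/4 .
\]
This contradicts \eqref{inv}, so $d_m(x^{k+1})\le\delta/2$.

If $x_1^{k+1}<-1$, then $\partial_1f(x^{k+1})=-h$ by (b). Equation \eqref{implicit} would give $x_1^{k+1}>x_1^k\ge-1$, which is impossible. If $x_1^{k+1}>1$, then $t_m(x^{k+1})>1+\Lambda_m$, which contradicts $t_m(x^{k+1})\le-1+2C_2hN$. This completes the induction.

\emph{Step 4: the count.} By \eqref{implicit} and \eqref{speed},
\[
\|\beta^{k+1}-\beta^k\|\ge\tau a_-h/2,\qquad\|\nabla F(\beta^{k+1})\|\ge h/(2\tau),\qquad\|\beta^k\|\le2\bar t\sqrt p .
\]
The asserted inequalities therefore hold when $h$ is a sufficiently large constant multiple of $\eta$. By (a),
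\[
N\ge\frac{(b^p/B)^m}{Ch}\ge C^{-1}\eta^{-\gamma_b},\qquad\gamma_b:=1+\frac{\log(b^p/B)}{\log\vartheta}.
\]
As $b\to\infty$, we have $\gamma_b\to1+(p-1)/\max\{p-1,r\}=\gamma$. If $p>r+1$, then $\vartheta=b^p/B$ for all large $b$, and for these $b$ we have $\gamma_b=2$.
\end{proof}

\section{Consequences for sparse regression}\label{conseq}

Theorems~\ref{upper} and~\ref{lower} combine to give the result announced in the introduction.

\begin{corollary}\label{main}
Fix $p\ge2$, $q\in(0,1)$, $\lambda_1,\lambda_2>0$, $r\in[1,\infty]$ and $0<K<q\lambda_1u_\epsilon$, and let $\eta\downarrow0$.
\begin{itemize}
\item[(i)] If $r$ is an even integer, then $N_{p,r}(\eta)=O(\eta^{-1})$.
\item[(ii)] If $r$ is not an even integer and $K\ge K_0$, then $N_{p,r}(\eta)=\eta^{-\gamma+o(1)}$, with $\gamma$ as in \eqref{gamma}.
\item[(iii)] If, in addition to the hypotheses of (ii), either $p>r+1$, or $r=\infty$ and $p\ge3$, then $N_{p,r}(\eta)=\Theta(\eta^{-2})$.
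\end{itemize}
\end{corollary}

Dividing \eqref{model} by $K$ does not change the iterates. Thus (ii) and (iii) also hold for columns of norm at most one, once both tuning parameters are multiplied by a sufficiently small common factor.

Table~\ref{tab} lists some of the exponents. They are discontinuous in $r$. For example, with four predictors the exponent equals $2$ for every $r\in[1,3)$ except $r=2$, where it is at most $1$.

\begin{table}[htbp]
\centering
\caption{Worst-case exponent of $1/\eta$ for sufficiently large $K$. An asterisk means that the upper and lower bounds match up to a constant factor.}\label{tab}
\medskip
\begin{tabular}{c|cccccc}
\hline
 & $r=1$ & $r=3/2$ & $r=2$ & $r=3$ & $r=4$ & $r=\infty$\\
\hline
$p=2$ & $2$ & $5/3$ & $\le1$ & $4/3$ & $\le1$ & $2$\\
$p=3$ & $2^*$ & $2^*$ & $\le1$ & $5/3$ & $\le1$ & $2^*$\\
$p=4$ & $2^*$ & $2^*$ & $\le1$ & $2$ & $\le1$ & $2^*$\\
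$p=5$ & $2^*$ & $2^*$ & $\le1$ & $2^*$ & $\le1$ & $2^*$\\
\hline
\end{tabular}
\end{table}

In high-dimensional problems, the relevant dimension is the number of variables selected by the first step.

\begin{corollary}
Let $s\ge2$. For runs that satisfy \eqref{class} and $\|\beta^1\|_0\le s$, the bounds of Theorem~\ref{upper} hold with $s$ in place of $p$ and with constants independent of $p$. For every $p\ge s$, including $p\gg n$, such runs attain the iteration counts of Theorem~\ref{lower} for dimension $s$, under the hypotheses of that theorem.
\end{corollary}

\begin{proof}
By Lemma~\ref{basic}, all later iterates are supported in a fixed set of $s$ coordinates. They are therefore the iterates for the corresponding submatrix, with the same $u_\epsilon$. This gives the upper bounds.

For the lower bounds, take an example from Theorem~\ref{lower} in dimension $s$. Append any columns with $\|X_i\|_r\le q\lambda_1\bar t^{\,q-1}$, and start at $\bar t\one$. By \eqref{kkt}, the new coordinates vanish from the first step on, so the other coordinates are unaffected.
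\end{proof}

Finally, a finite-length theorem for \eqref{iter} cannot in general be uniform in the number of observations.

\begin{corollary}
Under the hypotheses of Corollary~\ref{main}(iii), there is $c>0$ with the following property. For every large $n$, some data set with $n$ observations that satisfies \eqref{class} produces iterates that travel a total distance of at least $c\sqrt n$ inside the fixed cube $[\bar t/2,2\bar t]^p$.
\end{corollary}

\begin{proof}
By Theorem~\ref{upper}, the example of Theorem~\ref{lower} with $\gamma'=2$ has at most $C\eta^{-2}$ observations. Its iterates travel at least $N\eta\ge C^{-1}\eta^{-1}$. Choose $\eta$ to be a suitable multiple of $n^{-1/2}$, and add zero rows to $(X,y)$ if necessary.
\end{proof}

\section{Conclusions}\label{concl}

We studied how far the convergence theorem of \cite{ding} can be strengthened to a rate that is uniform over regression data with bounded column norms. We bounded the near-critical values of the generalized elastic net independently of the number of observations (Theorem~\ref{sard}) and deduced iteration bounds (Theorem~\ref{upper}). When $r$ is not an even integer, we showed that regression data can reproduce the gradients of any function of small Fourier norm at finitely many points of a cube (Theorem~\ref{realize}). For a sufficiently large column bound, this gives examples with the matching exponent (Theorem~\ref{lower}). Among the three losses recommended in \cite{ding}, only the square-root loss therefore admits a uniform $O(\eta^{-1})$ guarantee.

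These results concern the worst case of the exact scheme \eqref{iter}, and the hard data sets grow as $\eta$ decreases. They do not describe typical data, the cost of the inner solvers, or the proximal variant in \cite{ding}. Two questions remain open. One is the exact exponent for even $r$. The other is whether the $o(1)$ term can be removed in the cases not covered by Corollary~\ref{main}(iii).

\end{document}
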